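# The Shape of the Feature Set Determines the Horizon Cost of Policy Identification in Linear MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Pedel algorithm of Wagenmaker and Jamieson finds a near-best policy in any finite class $\Pi$ in a linear MDP. Its cost is logarithmic in $|\Pi|$ but can grow like $H^5/\epsilon^2$. We ask how far this dependence on the horizon can be reduced when the dynamics are the same at every step. In that setting the "horizon-free" rate $H^2/\epsilon^2$ is attainable if the output policy is unrestricted. We show that it is unattainable for a given class, and we determine the excess for every feature set $\Phi$ with a terminal action. Up to logarithmic factors and a polynomial in the dimension, the cost is $\kappa_H(\Phi)H^2/\epsilon^2$, where $\kappa_H(\Phi)$ is a geometric quantity that we call the isolation number. The exponent of $H$ is $2$ for a fixed polytope, $7/3$ for a circle, and $5/2$ for a three-dimensional sphere, which is the worst case. Our upper bound holds at every accuracy, with no explorability assumption and no burn-in term.

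## 1 Introduction

In PAC reinforcement learning (RL), a learner explores an unknown environment and then recommends a policy. Often the recommendation must come from a prescribed class $\Pi$. Testing each member separately takes about $|\Pi|H^2/\epsilon^2$ episodes when rewards lie in $[0,1]$. Structural assumptions help by letting the data from one policy inform us about the others.

Wagenmaker and Jamieson (2022) showed that linear MDPs permit such sharing for every finite class of Markov policies. By their Theorem 1, Pedel returns a policy within $\epsilon$ of the best in $\Pi$ after

$$
\widetilde O\Big(H^4\sum_{h=1}^H\rho_h\cdot\log\frac{|\Pi|}{\delta}\Big)+C_1,
\qquad
\rho_h=\inf_{\Lambda}\max_{\pi\in\Pi}\frac{\|\phi_{\pi,h}\|^2_{\Lambda^{-1}}}{\max\{\Delta(\pi),\Delta_{\min},\epsilon\}^2}
\tag{1.1}
$$

episodes. Here $\phi_{\pi,h}$ is the mean feature of $\pi$ at step $h$, $\Lambda$ ranges over the realizable covariances at that step, and $\Delta(\pi),\Delta_{\min}$ are policy gaps. The burn-in $C_1$ is polynomial in $d$, $H$, logarithmic terms, and the inverse of an explorability parameter $\lambda^\star_{\min}$. Since $\rho_h\le d/\epsilon^2$, the leading term is at most $\widetilde O(dH^5\log(|\Pi|/\delta)/\epsilon^2)$. They leave the right power of $H$ open.

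If every step has its own transition kernel, $H^3/\epsilon^2$ episodes are already needed in tabular MDPs (Domingues et al., 2021), because there are $H$ kernels to learn. To isolate the effect of the horizon itself, we take a single kernel. Two results then suggest that the horizon should cost nothing beyond the scale of the returns. This is true for arbitrary classes in tabular MDPs (Wang et al., 2020), and for unrestricted policies in linear MDPs (Zhang et al., 2024).

In this work we show that it fails for arbitrary classes in linear MDPs, by an amount that depends on the shape of the feature set.

### 1.1 Contributions

- We define the isolation number $\kappa_H(\Phi)$ and prove a lower bound of order $\min\{\kappa_H(\Phi),H\}\,H^2/\epsilon^2$. In dimension six this gives $\Omega(H^{5/2}/\epsilon^2)$ for all $\epsilon\le H/48$. No version of Pedel's guarantee for general classes can therefore be horizon-free.
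- We give an algorithm that uses $\widetilde O(d^3\kappa_H(\Phi)H^2\log^2(|\Pi|/\delta)/\epsilon^2)$ episodes. It matches the lower bound in $H$ for each feature set separately.
- We show that $\kappa_H(\Phi)\le 3d+\sqrt{dH}$ always, and evaluate it for polytopes, circles, spheres and simplices.
- We show that the factor $H^4$ in the instance-dependent bound (1.1) cannot be lowered below $H^3$.

## 2 Related Work

**Horizon-Free RL.** Jiang and Agarwal (2018) asked whether long horizons are costly once returns are normalized. Wang et al. (2020) showed that in time-homogeneous tabular MDPs they are not. Their method evaluates a whole class by assembling trajectories from stored transitions. Our algorithm follows this idea, but must replace a stored transition by a signed combination of transitions at other features.

Horizon-free regret is known for linear mixture MDPs (Zhou and Gu, 2022). For linear MDPs with returns in $[0,1]$, Zhang et al. (2024) obtain regret $\widetilde O(d^{5.5}\sqrt K+d^{6.5})$ over $K$ episodes. We borrow their use of confidence sets of kernels constrained through first and second moments. Their analysis relies on structure specific to optimal value functions, and our lower bound shows that it has no counterpart for general classes. Chen (2026) separates horizon-free tabular RL from contextual bandits by a very slowly growing factor. Our separation is polynomial in $H$.

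**Policy Identification and Evaluation.** Al-Marjani et al. (2023) show that in tabular MDPs Pedel's complexity is within powers of $H$ and an additive term of an instance-dependent lower bound. Min et al. (2021) use variance-weighted regression to evaluate one policy from given data, and Ren et al. (2021) give nearly horizon-free offline guarantees under coverage assumptions. Sekhari et al. (2021) study policy classes in low-rank MDPs with unknown features. Our features are known.

**Techniques.** The isolation number resembles the star number of Hanneke and Yang (2015) in counting alternatives that must be tested one at a time. Our testing lemma combines the change of measure of Mannor and Tsitsiklis (2004) with the second-moment method for mixtures (Ingster and Suslina, 2003). We also use barycentric spanners (Awerbuch and Kleinberg, 2008) and classical leave-one-out identities for least squares.

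## 3 Preliminaries

We write $c,C$ for positive absolute constants and $L=\log(2|\Pi|/\delta)$. The notation $\widetilde O$ hides polylogarithmic factors in $d,H,1/\epsilon$ and $L$.

**Markov Decision Processes.** The state and action spaces $\mathcal S,\mathcal A$ are finite, and no bound depends on their sizes. An episode starts at a fixed state and lasts $H$ steps. After each action the learner sees a reward in $[0,1]$ and the next state. Neither law depends on the step. Policies are Markov, and may be randomized and step-dependent. We write $V^\pi\in[0,H]$ for the expected return.

**PAC Policy Identification.** A learner is $(\epsilon,\delta)$-PAC for $\Pi$ on a family of MDPs if, on each of them, with probability at least $1-\delta$ it stops and outputs $\widehat\pi\in\Pi$ with $V^{\widehat\pi}\ge\max_{\pi\in\Pi}V^\pi-\epsilon$. It may explore with any policy.

### 3.1 Linear MDPs

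A *feature set* is a nonempty compact $\Phi\subset\mathbb R^d$ on which the constant function $1$ agrees with a linear functional.

**Definition 3.1.** An MDP with a known map $\phi:\mathcal S\times\mathcal A\to\Phi$ is *$\Phi$-linear* if there are unknown $\mu:\mathcal S\to\mathbb R^d$ and $\theta\in\mathbb R^d$ such that:

- for every $x\in\Phi$, $P_x:=\langle x,\mu(\cdot)\rangle$ is a probability distribution and $\langle x,\theta\rangle\in[0,1]$;
- the pair $(s,a)$ has next-state law $P_{\phi(s,a)}$ and mean reward $\langle\phi(s,a),\theta\rangle$.

Every time-homogeneous linear MDP (Jin et al., 2020) is $\Phi$-linear with $\Phi$ the range of $\phi$. We impose no norm constraints; see Remark 4.1. Write $P_xf=\sum_sP_x(s)f(s)$ and $\phi_{\pi,h}(s)=\mathbb E_{a\sim\pi_h(s)}\phi(s,a)$.

## 4 The Horizon Cost of Policy Identification

Our bounds are stated in terms of the following quantity.

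**Definition 4.1 (Isolation Number).** Points $x_1,\dots,x_n\in\Phi$ are *$H$-isolated* if for each $j$ there are linear functionals $\lambda_j,\psi_j$ with

$$
\lambda_j(x_j)=\psi_j(x_j)=1,\qquad 0<\lambda_j\le 2+\frac Hn\ \text{ on }\Phi,\qquad \sum_{i\ne j}\frac{\psi_j(x_i)^2}{\lambda_j(x_i)}<1 .
$$

The *isolation number* $\kappa=\kappa_H(\Phi)$ is the largest such $n$.

Think of $\lambda_j(x)/H$ as the probability, under feature $x$, of an event that matters only to a policy that plays $x_j$. The functional $\psi_j$ is a direction in which this probability may be perturbed. The middle condition lets $n$ such events fit into one distribution, up to a constant factor. The last says that one sample at each of the other points gives less total Fisher information than one sample at $x_j$.

Isolated points are distinct, and any subfamily of an isolated family is isolated. Let $\Phi^+=(\Phi\times\{0\})\cup\{e_{d+1}\}$ be $\Phi$ with one extra feature, to be used for a terminal action. Then $\kappa_H(\Phi^+)\le\kappa_H(\Phi)+1$.

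### 4.1 Main Results

**Theorem 1.** *Let $x_1,\dots,x_n\in\Phi$ be $H$-isolated with $16\le n\le H$, and put $B=\max_j\max_\Phi|\psi_j|/(1+\lambda_j)$. Let $q=2^b-1$ for an integer $b\ge1$. There are a feature map into $\Phi^+$ and a class $\Pi$ of at most $nq$ deterministic stationary policies with the following property.*

*For every $\epsilon\le H/(96B)$ and $\delta\le1/8$, there is a $\Phi^+$-linear MDP on which any learner that is $(\epsilon,\delta)$-PAC for $\Pi$ on the $\Phi^+$-linear MDPs uses, with probability greater than $1/8$, at least*

$$
c\cdot\frac{nH^2}{\epsilon^2}\log\frac q\delta
$$

*episodes.*

With $q=1$, the theorem says that testing the policies one at a time is optimal up to logarithms. With $q\ge n$, the logarithm is of order $\log(|\Pi|/\delta)$. The proof, in Appendix C, uses known deterministic rewards and also covers learners that output a mixture over $\Pi$.

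**Theorem 2.** *Let $\Pi$ be finite, $\epsilon\in(0,H]$ and $\delta\in(0,1)$. On any $\Phi$-linear MDP, Algorithm 1 uses at most*

$$
\widetilde O\Big(\frac{d^3\,\kappa_H(\Phi)\,H^2L^2}{\epsilon^2}\Big)
$$

*episodes. With probability at least $1-\delta$ it estimates every $V^\pi$, $\pi\in\Pi$, to within $\epsilon/2$. In particular it is $(\epsilon,\delta)$-PAC for $\Pi$.*

The proof is in Appendix B. Apply Theorem 2 to $\Phi^+$ and Theorem 1 with $n=\min\{\kappa,H\}$. By Proposition 3(a) below, $n\ge\kappa/(4d)$. So for small $\epsilon$ the two bounds agree up to logarithms and a polynomial in $d$.

### 4.2 Polytopes, Circles and Spheres

Let $\Phi_k=\{(1,y):y\in\mathbb R^{k+1},\ \|y\|_2=1\}$.

**Proposition 3.**

- *(a) Every $\Phi\subset\mathbb R^d$ has $\kappa_H(\Phi)\le3d+\sqrt{dH}$.*
- *(b) If the convex hull of $\Phi$ is a polytope with $r$ facets, then $\kappa_H(\Phi)\le d(r+3)(2+\log_2(H+3))^r$.*
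- *(c) $\kappa_H(\Phi_1)=\Theta(H^{1/3})$ and $\kappa_H(\Phi_3)=\Theta(H^{1/2})$.*
- *(d) The probability simplex in dimension $d\ge C\log H$ has $\kappa_H\ge\lfloor\sqrt H/2\rfloor$.*

*The families giving the lower bounds in (c) and (d) have $B=1/2$.*

The proof is in Appendix D. Substituting into Theorems 1 and 2 gives the following.

**Corollary 4.** *For large $H$ and all $\epsilon\le H/48$, $\delta\le 1/8$, the worst-case number of episodes, up to factors polynomial in $L$ and polylogarithmic in $H$ and $1/\epsilon$, is*

- *$H^{7/3}/\epsilon^2$ for $\Phi_1^+$-linear MDPs;*
- *$H^{5/2}/\epsilon^2$ for time-homogeneous linear MDPs of any fixed dimension $d\ge6$.*

*For a fixed polytope, $\widetilde O(H^2L^2/\epsilon^2)$ episodes suffice.*

By comparison with Zhang et al. (2024), choosing the best of $\sqrt H$ given policies can be harder than finding a globally near-optimal policy, by a factor of about $\sqrt H$.

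### 4.3 Consequences for Pedel

**Remark 4.1.** Pedel assumes norm bounds on $\phi,\mu,\theta$, and that $\lambda^\star_{\min}>0$. The instances of Theorem 1 can be written to satisfy these assumptions in dimension at most $d^2+d+1$, with $\lambda^\star_{\min}\ge1/(4d^2)$; see Appendix C.2. Theorem 1 holds for arbitrarily small $\epsilon$, so its cost cannot be moved into the burn-in term of (1.1).

A simpler example limits the instance-dependent form of (1.1) directly.

**Proposition 5.** *Let $H\ge16$, $\epsilon\le H/48$ and $\delta\le H^{-2}$. There are a class $\Pi$ and a time-homogeneous linear MDP satisfying Pedel's assumptions, with $d=H^2+3$ and $\lambda^\star_{\min}\ge1/d$, on which every learner that is $(\epsilon,\delta)$-PAC for $\Pi$ on linear MDPs uses at least $cH^3\sum_h\rho_h\log(|\Pi|/\delta)$ episodes with probability greater than $1/8$.*

## 5 Emulating On-Policy Transitions

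Along a trajectory of $\pi$, the one-step variances of its value function, normalized to $[0,1]$, sum to $O(1)$ in expectation. A regression estimate of the same backups uses samples at other features, where that function may have much larger variance. Our key step is to show that about $\kappa$ samples at other features are typically as good as one on-policy sample.

**Weights From Geometry.** Let $\gamma=(\kappa+1)/(\kappa+1+H)$. Say that $x_1,\dots,x_n\in\Phi$ *emulate* $x_0\in\Phi$ if there are coefficients $c_i$ with

$$
x_0=\sum_ic_ix_i,\qquad \sum_ic_i^2\ell(x_i)\le\ell(x_0)+\gamma\max_\Phi\ell\quad\text{for every linear }\ell\ge0\text{ on }\Phi .
\tag{5.1}
$$

We always take the solution of least Euclidean norm. Choosing $\ell=1$ gives $\sum_ic_i^2\le2$.

**Weights That Depend on the Next State.** The last term in (5.1) can be too large for a function supported on many states. We handle most of those states differently.

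Suppose each of $n+1$ *tasks* $t_0,\dots,t_n$ has a feature $x_i\in\Phi$ and an *envelope* $u_i:\mathcal S\to[0,1]$. The group $(t_1,\dots,t_n)$ *serves* $t_0$ if $n\ge\kappa$ and its features emulate $x_0$. For a state $s$, let $\Gamma(s)$ be the orthogonal projection onto the column space of the matrix with rows $\sqrt{u_i(s)}\,x_i^\top$, $0\le i\le n$. For a serving group, set

$$
W_i(s)=\begin{cases}\dfrac{\Gamma_{0i}(s)}{1-\Gamma_{00}(s)}\sqrt{\dfrac{u_i(s)}{u_0(s)}}&\text{if }u_0(s)>0\text{ and }\Gamma_{00}(s)\le\frac12,\\[2mm] c_i&\text{otherwise.}\end{cases}
\tag{5.2}
$$

By Lemma A.1, $\sum_iW_i(s)x_i=x_0$ and $|W_i(s)|\sqrt{u_0(s)}\le\sqrt2$ for every $s$. Hence

$$
\sum_iP_{x_i}[W_if]=P_{x_0}f\quad\text{for every }f.
\tag{5.3}
$$

**Tasks and Envelopes.** In the algorithm, a task is a triple $t=(\pi,h,x)$ with $x$ in the range of $\phi$. An episode of $\pi$ generates tasks $t_h=(\pi,h,\phi(s_h,a_h))$. Let

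$$\mathcal L_t=\{s\mapsto\langle\phi_{\pi,h+1}(s),w\rangle:w\in\mathbb R^d\},$$

with $\pi_{H+1}$ arbitrary. This space contains the constants and the step-$(h+1)$ value function of $\pi$ in every $\Phi$-linear model. The envelope of $t$ dominates the squares of those functions in $\mathcal L_t$ that are already known to have a small second moment under $P_x$.

**Forming Groups.** Weights must be determined before the outcomes they multiply. Also, rare tasks must be grouped with each other. We achieve both through passes $m=m_0,m_0/2,\dots,1$, where $m_0=2^{\lceil\log_2NH\rceil}$ and $N$ is the number of episodes per pass.

Let $U_m$ be the set of tasks still unsettled at the start of pass $m$. For an episode, put $\sigma_{2m_0}=H$, and let $\sigma_m$ be the largest $h\in\{0,\dots,\sigma_{2m}\}$ such that at most $m$ of $t_1,\dots,t_h$ lie in $U_m$. Step $h$ is *pending* in pass $m$ if $h\le\sigma_m$ and $t_h\in U_m$. This depends only on $t_1,\dots,t_h$.

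Each episode of the pass receives an independent uniform offset $o\in\{1,\dots,2m\}$. For $j=m+1,\dots,2m$, *group $j$* consists of the $(j-o)$-th pending step of every episode that has one.

---

**Algorithm 1: Policy Evaluation by Emulated Transitions**

Let $K=\lfloor\frac12\log_2H\rfloor$, $\eta_k=2^{-k}$ and $\Pi'=\Pi$. Appendix B specifies $N,R,\beta$ and a preliminary rounding of the features. Repeat the following round $R$ times, or until $\Pi'$ is empty.

1. Let $\mathcal C_0$ be the set of all $\Phi$-linear models $M'=(\mu',\theta')$.
2. For each level $k=0,\dots,K$:
   - For each task $t=(\pi,h,x)$, set
   $$\mathcal G_t^k=\{g\in\mathcal L_t:\|g\|_\infty\le1,\ P'_xg^2\le\eta_k^2\ \ \forall M'\in\mathcal C_k\},\qquad u_t(s)=\sup_{g\in\mathcal G^k_t}g(s)^2 .$$
   - Let $U_{m_0}$ contain all tasks. For $m=m_0,\dots,1$, run $N$ fresh episodes with independent uniform policies from $\Pi'$, and form the $m$ groups. *Settle* each $t\in U_m$ that is served by $n_t\ge m/2$ groups. The remaining tasks form $U_{m/2}$.
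   - For a task $t$ settled in pass $m$, sum over the transitions $i$ in its serving groups, with rewards $r_i$ and next states $s_i'$:
   $$\widehat P_tf=\frac1{n_t}\sum_iW_i(s'_i)f(s'_i),\qquad \widehat r_t=\frac1{n_t}\sum_ic_ir_i,$$
   $$D_t=\frac mH+\sum_iW_i(s_i')^2u_t(s'_i),\qquad w_t=C\,\frac{\sqrt{\beta D_t}+\beta}{m}.$$
   - Let $\mathcal C_{k+1}$ consist of the $M'\in\mathcal C_k$ such that, for all settled $t=(\pi,h,x)$, all $g\in\mathcal G^k_t$ and $f\in\{g,g^2\}$,
   $$|P'_xf-\widehat P_tf|\le w_t,\qquad|\langle x,\theta'\rangle-\widehat r_t|\le Hw_t .$$
3. Remove from $\Pi'$ every policy whose value varies by at most $\epsilon/4$ over $\mathcal C_{K+1}$. Record its value in any of those models.

Return the policy with the largest recorded value.

---

We show that each round removes half of $\Pi'$ with constant probability. No experiment design needs to be solved.

## 6 Conclusion

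We have shown that identifying the best policy of a class in a linear MDP has a horizon cost determined by the geometry of the features. The cost ranges from logarithmic to $\sqrt H$ times the horizon-free rate.

Several gaps remain. Our bounds differ by a polynomial in $d$ and a factor of $L$. For a general feature set, the lower bound needs a terminal action and $\epsilon\le H/(96B)$. Algorithm 1, like Pedel, is not computationally efficient. Finally, Theorem 2 adapts to the feature set but not to the policy gaps, and it would be interesting to combine the two.

## A Technical Results

Every compact subset of $\mathbb R^d$ contains a *barycentric spanner*: at most $d$ linearly independent points that express every point of the set with coefficients in $[-1,1]$. A basis of maximal volume has this property.

**Lemma A.1.** *Let $Y$ have rows $y_i^\top\in\mathbb R^d$, and let $\Gamma$ be the orthogonal projection onto its column space. Then $\operatorname{tr}\Gamma\le d$ and $\sum_j\Gamma_{ji}^2=\Gamma_{ii}\le1$. If $\Gamma_{jj}<1$, the coefficients $a_i=\Gamma_{ji}/(1-\Gamma_{jj})$ satisfy*

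$$y_j=\sum_{i\ne j}a_iy_i,\qquad\sum_{i\ne j}a_i^2=\frac{\Gamma_{jj}}{1-\Gamma_{jj}}.$$

*Proof.* Use $\Gamma Y=Y$ and $\Gamma^2=\Gamma=\Gamma^\top$. ∎

**Lemma A.2.** *Let $X_1,\dots,X_T$ be adapted with $|X_i|\le2$, and let $\beta\ge1$. With probability at least $1-2(T+1)e^{-\beta}$,*

$$\Big|\sum_i(X_i-\mathbb E_{i-1}X_i)\Big|\le3\sqrt{\beta\textstyle\sum_iX_i^2}+8\beta .$$

*Proof.* Write $S$ for the centered sum and $D=\sum_iX_i^2$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, we have $\mathbb Ee^{aS-a^2D}\le1$ for $|a|\le1/4$. A union bound gives $|S|\le aD+\beta/a$ for all $a\in\{2^{-2},\dots,2^{-T-2}\}$. Take the largest such $a$ not exceeding $\sqrt{\beta/D}$. ∎

## B Proof of Theorem 2

### B.1 Emulation Within a Group

**Lemma B.1.** *In any finite list of points of $\Phi$, at most $\kappa$ entries are not emulated by the remaining entries.*

*Proof.* Otherwise there are entries $x_1,\dots,x_{\kappa+1}$, none of which is emulated by the other $\kappa$. We show that they are $H$-isolated, a contradiction.

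Fix $j$. If $x_j$ is outside the span of the others, take $\lambda_j=1$ and a $\psi_j$ that equals $1$ at $x_j$ and vanishes on the others.

Otherwise, let $c$ range over the solutions of $x_j=\sum_{i\ne j}c_ix_i$. Let $\ell$ range over the compact convex set of linear functions $\Phi\to[0,1]$. The function

$$F(c,\ell)=\sum_{i\ne j}c_i^2\ell(x_i)-\ell(x_j)$$

is convex in $c$ and linear in $\ell$. Failure of (5.1) means that $\max_\ell F(c,\ell)>\gamma$ for every $c$. This maximum is continuous in $c$ and at least $\|c\|^2-1$, so its infimum is attained and exceeds $\gamma$. By Sion's minimax theorem, some $\ell$ has $\inf_cF(c,\ell)>\gamma$.

Put $\lambda_j=(\ell+\gamma)/(\ell(x_j)+\gamma)$. Then $\lambda_j(x_j)=1$ and $0<\lambda_j\le1+1/\gamma=2+H/(\kappa+1)$. With $A=\sum_{i\ne j}x_ix_i^\top/\lambda_j(x_i)$, weighted least squares gives

$$v:=x_j^\top A^\dagger x_j=\min_c\sum_{i\ne j}c_i^2\lambda_j(x_i)>1 .$$

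The functional $\psi_j(x)=x^\top A^\dagger x_j/v$ has $\psi_j(x_j)=1$ and $\sum_{i\ne j}\psi_j(x_i)^2/\lambda_j(x_i)=1/v<1$. ∎

**Lemma B.2.** *Let $t_0,\dots,t_n$ be i.i.d. tasks with $P_{x_i}u_i\le v$ almost surely. Let $E$ be the event that $(t_1,\dots,t_n)$ serves $t_0$. Then*

$$\mathbb P(E^c)\le\frac\kappa{n+1},\qquad \mathbb E\Big[\mathbf 1_E\sum_{i=1}^nP_{x_i}[W_i^2u_0]\Big]\le5v+\frac{2d^2}H .$$

*Proof.* Both claims are trivial if $n<\kappa$. Otherwise the first follows from Lemma B.1 and exchangeability.

For the second, fix the tasks and let each index $j$ in turn play the role of $0$. By exchangeability, it suffices to bound the sum over served $j$ by $(n+1)(5v+2d^2/H)$.

By Lemma A.1, the first case of (5.2) contributes at most

$$\sum_iP_{x_i}\Big[u_i\sum_j4\Gamma_{ji}^2\Big]\le4(n+1)v .$$

For the second case, let $\ell_j(x)=P_x[u_j\mathbf 1\{\Gamma_{jj}>1/2\}]$. This is linear and nonnegative on $\Phi$. At each state at most $2d$ indices have $\Gamma_{jj}>1/2$, so $\sum_j\ell_j\le2d$ on $\Phi$. The maximum of $\ell_j$ is at most the sum of its values on a barycentric spanner of $\Phi$. Hence $\sum_j\max_\Phi\ell_j\le2d^2$.

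By (5.1), the second case contributes at most

$$\sum_j\big(\ell_j(x_j)+\gamma\max_\Phi\ell_j\big)\le(n+1)v+2d^2\gamma .$$

Finally, $\gamma\le(\kappa+1)/H\le(n+1)/H$. ∎

### B.2 Rounding and Validity of the Confidence Sets

Let $J=1+\log_2m_0$ be the number of passes, $R=\lceil8(1+\log_2|\Pi|+\log(3/\delta))\rceil$, and $T=NH$. The algorithm takes at most $T_{\rm all}=R(K+1)JT$ steps.

We first reduce to a bounded number of distinct features. In the coordinates of a barycentric spanner, partition $\Phi$ into cells of side $\xi/d$. Replace each feature by a fixed point of $\Phi$ in its cell. This leaves at most $(3d/\xi)^d$ features. It changes each $P_x$ by at most $\xi$ in $\ell_1$, and each mean reward by at most $\xi$. The learner also replaces each observed reward by a Bernoulli variable with that mean.

By maximal coupling, there is a $\Phi$-linear MDP with the rounded features whose one-step outcomes agree with the true ones except with probability $2\xi$. Take $\xi=\min\{\delta/(6T_{\rm all}),\,\epsilon/(8H^2)\}$. Then the two runs agree except with probability $\delta/3$, and all values differ by at most $\epsilon/4$. From now on $M=(\mu,\theta)$ denotes the rounded MDP.

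Set

$$\beta=C\Big(d\log\frac{3dT}{\xi}+\log\frac{2|\Pi|T_{\rm all}}\delta\Big).$$

**Lemma B.3.** *With probability at least $1-\delta/3$, $M$ belongs to every set $\mathcal C_k$ in every round.*

*Proof.* Fix a pass and condition on everything before it. Fix $t\in U_m$ with feature $x$, and $f\in\{g,g^2\}$ with $g\in\mathcal G_t^k$.

Reveal the offsets first, and then reveal the episodes in parallel. At time $j$, reveal each episode with $j>o$ up to the action of its $(j-o)$-th pending step, or completely if there is no such step. This determines the tasks of group $j$, whether it serves $t$, and its weight functions. Then reveal the outcomes of those steps one at a time.

The episodes are independent, and being pending does not depend on the future. So each outcome has its correct conditional law. By (5.3),

$$n_t(\widehat P_tf-P_xf)=\sum_i\big(W_i(s_i')f(s_i')-P_{x_i}[W_if]\big)$$

is a martingale sum with at most $T$ terms. Since $|f|\le\sqrt{u_t}$, the uncentered terms are bounded by $\sqrt2$ and their squares sum to at most $D_t$. If $t$ is settled then $n_t\ge m/2$, and Lemma A.2 gives $|\widehat P_tf-P_xf|\le w_t/2$.

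To cover all $g$, take a $1/T$-net of $\mathcal G_t^k$ in the norm $\max_{s:u_t(s)>0}|g(s)|/\sqrt{u_t(s)}$. The set lies in the unit ball of this norm, in a space of dimension at most $d$, so $(3T)^d$ points suffice. Moving to a net point changes $\widehat P_tf$ by at most $6/m$, and $P_xf$ by at most $2/T\le4/m$. Both are absorbed by $w_t/2$.

For rewards, apply Lemma A.2 to the terms $c_ir_i$, whose squares sum to at most $2m\le2HD_t$. A union bound over passes, tasks and net points completes the proof. ∎

### B.3 Average Width at One Level

Fix a level $k$ and write $\eta=\eta_k$. Consider a fresh *test episode*, independent of the data, whose policy is uniform on $\Pi'$. Define $\sigma^k=\sigma_{1/2}$ by the rule of Section 5, using the final set $U_{1/2}$.

Each step $h\le\sigma^k$ has its task settled in some pass $m(h)$, and is pending in that pass. Define

$$Z_k=\mathbf 1\{\sigma^k<H\}+\sum_{h\le\sigma^k}\Big(\frac1{m(h)}+\frac{D_{t_h}}{d^2\eta^2m(h)^2}\Big).$$

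**Lemma B.4.** *Conditionally on any past with $M\in\mathcal C_k$, we have $\mathbb EZ_k\le80J\kappa/N$.*

*Proof.* First, $P_xu_t\le d\eta^2$ for every task. To see this, let $f_1,f_2,\dots$ be an orthonormal basis of $\mathcal L_t$ in $L^2(P_x)$. Every $g\in\mathcal G_t^k$ has $P_xg^2\le\eta^2$, so $g^2\le\eta^2\sum_lf_l^2$ on the support of $P_x$.

Condition on the passes before pass $m$. Let $y_m$ be the expected number of pending steps in an episode. If $y_m=0$ the pass contributes nothing. Otherwise, let $\nu$ be the expected counting measure of pending tasks, divided by $y_m$.

For each group $j$, the index $j-o$ takes each value in $\{1,\dots,m\}$ with probability $1/(2m)$. So the group has size $n\sim\mathrm{Bin}(N,y_m/(2m))$, and given its size, its tasks are i.i.d. from $\nu$. Also $\mathbb E[1/(n+1)]\le2m/(Ny_m)$.

By Lemma B.2, a given group fails to serve an independent $t\sim\nu$ with probability at most $2m\kappa/(Ny_m)$. By Markov's inequality, $t$ stays unsettled with probability at most twice this. Therefore

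$$\mathbb E\,\#\{\text{pending steps of the test episode left unsettled by pass }m\}\le\frac{4m\kappa}N .$$

This has two consequences:

$$\mathbb P(\sigma_{m/2}<\sigma_m)\le\frac{8\kappa}N,\qquad \mathbb Ey_m\le\frac{8m\kappa}N .$$

The second uses the preceding pass when $m<m_0$, and $y_{m_0}=H\le m_0/N$ otherwise.

Define $D_t$ by the same formula for every $t\in U_m$, settled or not. Since $1/H\le\eta^2$, Lemma B.2 gives, conditionally on earlier passes,

$$\mathbb E\int D_t\,d\nu(t)\le \frac mH+m\Big(5d\eta^2+\frac{2d^2}H\Big)\le8d^2\eta^2m .$$

So pass $m$ contributes at most $8\kappa/N+9\,\mathbb Ey_m/m\le80\kappa/N$ to $\mathbb EZ_k$. ∎

### B.4 Correctness and Sample Complexity

Let $\varrho=320(K+1)J\kappa/N$. Call $\pi\in\Pi'$ *good* in a round if

$$\sum_{k=0}^K\mathbf 1\{M\in\mathcal C_k\}\,\mathbb E_\pi Z_k\le\varrho,$$

where $\mathbb E_\pi$ averages only over a test episode of $\pi$.

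**Lemma B.5.** *Suppose $d^2\beta\varrho\le c(\epsilon/H)^2$ for a small enough absolute constant $c$. If $M\in\mathcal C_{K+1}$, every good policy is removed from $\Pi'$.*

*Proof.* Fix a good $\pi$ and any $M'\in\mathcal C_{K+1}$. Let $V_h$ be the value function of $\pi$ in $M'$, divided by $H$. Run a test episode of $\pi$ in $M$, with features $x_h$. Let $Q_h\in[0,1]$ be the corresponding normalized action value in $M'$ at $(s_h,a_h)$, and put $Q_{H+1}=0$. Let $\sigma=\min_k\sigma^k$. The event $\{h\le\sigma\}$ is determined by the history $\mathcal F_h$ through $(s_h,a_h)$.

*Step 1: Bellman errors.* For $h\le\sigma$, define

$$g_h=V_{h+1}-P_{x_h}V_{h+1},\qquad v_h=P_{x_h}g_h^2,\qquad e_h=Q_h-\frac{\langle x_h,\theta\rangle}H-P_{x_h}V_{h+1}.$$

We have $g_h\in\mathcal G^0_{t_h}$. Let $k_h$ be the largest $k\le K$ with $g_h\in\mathcal G^k_{t_h}$, and let $w_h$ be the width of $t_h$ at that level. Both $M$ and $M'$ lie in $\mathcal C_{k_h+1}$, so

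$$|e_h|=\Big|\frac{\langle x_h,\theta'-\theta\rangle}H+(P'_{x_h}-P_{x_h})g_h\Big|\le4w_h .$$

If $k_h<K$, some model in $\mathcal C_{k_h+1}$ gives $g_h^2$ a mean greater than $\eta_{k_h}^2/4$. That mean is at most $v_h+2w_h$. If $k_h=K$, then $\eta_{k_h}^2\le4/H$. In both cases,

$$\eta_{k_h}^2\le4v_h+8w_h+4/H. \tag{B.1}$$

*Step 2: Total variance.* Let $X=\mathbb E_\pi\sum_{h\le\sigma}w_h$, which is finite. Jensen's inequality gives

$$v_h\le\mathbb E[Q_{h+1}^2\mid\mathcal F_h]-(P_{x_h}V_{h+1})^2\le\mathbb E[Q_{h+1}^2\mid\mathcal F_h]-Q_h^2+\frac2H+2|e_h| .$$

Summing and telescoping gives $\mathbb E_\pi\sum_{h\le\sigma}v_h\le3+8X$. By (B.1),

$$\mathbb E_\pi\sum_{h\le\sigma}\eta_{k_h}^2\le16+40X .$$

*Step 3: Total width.* With $D_{t_h}$ and $m(h)$ taken at level $k_h$, goodness and Cauchy–Schwarz give

$$\mathbb E_\pi\sum_{h\le\sigma}\frac{\sqrt{D_{t_h}}}{m(h)}\le\Big(\varrho\, d^2\,\mathbb E_\pi\sum_{h\le\sigma}\eta_{k_h}^2\Big)^{1/2},\qquad \mathbb E_\pi\sum_{h\le\sigma}\frac1{m(h)}\le\varrho .$$

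Hence $X\le Cd\sqrt{\beta\varrho(16+40X)}+C\beta\varrho$. Under our hypothesis this implies $X\le C'\sqrt c\,\epsilon/H$.

*Step 4: The value.* We have $\mathbb E[Q_h-Q_{h+1}\mid\mathcal F_h]=\langle x_h,\theta\rangle/H+e_h$. Telescoping gives

$$\frac{V^\pi(M')-V^\pi(M)}H=\mathbb E_\pi\sum_{h\le\sigma}e_h+\mathbb E_\pi\Big[Q_{\sigma+1}-\sum_{h>\sigma}\frac{\langle x_h,\theta\rangle}H\Big].$$

The last bracket lies in $[-1,1]$ and vanishes when $\sigma=H$. So the left side has absolute value at most $4X+\varrho\le\epsilon/(8H)$. As $M'$ was arbitrary, $\pi$ is removed. ∎

*Proof of Theorem 2.* The quantities $J$ and $\beta$ depend only logarithmically on $N$. So the hypothesis of Lemma B.5 holds for some

$$N=\widetilde O(d^3\kappa H^2L/\epsilon^2),$$

for which $\beta=\widetilde O(dL)$. The total number of episodes is at most $R(K+1)JN$, as claimed.

By Lemma B.4 and Markov's inequality, the expected fraction of $\Pi'$ that is not good is at most $1/4$. So, conditionally on the past, in each round at least half of $\Pi'$ is good with probability at least $1/2$. (Count rounds after $\Pi'$ is empty as successes.) By the Azuma–Hoeffding inequality, this happens in more than $R/4>\log_2|\Pi|$ rounds, except with probability $e^{-R/8}\le\delta/3$.

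On this event and that of Lemma B.3, every policy is removed, and its recorded value is within $\epsilon/4$ of its value in $M$. Undoing the rounding adds $\epsilon/4$ to the error and $\delta/3$ to the failure probability. ∎

## C Lower Bounds

### C.1 A Testing Lemma

**Lemma C.1.** *Let $M_0$ have kernel $P$ and deterministic rewards. For $j\in[n]$ and $v\in[q]$, where $n\ge8$, let $M_{j,v}$ have the same rewards and kernel $P(s'|s,a)(1+\zeta_{j,v}(s,a,s'))$. Assume:*

- *under $s'\sim P(\cdot|s,a)$, each $\zeta_{j,v}$ is symmetric and $|\zeta_{j,v}|\le1/2$;*
- *under the same law, $\mathbb E[\zeta_{j,v}\zeta_{j,v'}]=I_j(s,a)\mathbf 1\{v=v'\}$;*
- *along every episode, $\sum_h\sum_jI_j(s_h,a_h)\le\Delta^2$.*

*Suppose a learner outputs $\widehat\jmath=j$ with probability at least $1-\delta$ on every $M_{j,v}$, where $\delta\le1/8$. If on $M_0$ it stops within $N_0$ episodes with probability at least $7/8$, then $N_0\ge n\log(q/\delta)/(112\Delta^2)$.*

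*Proof.* Let $S_j$ be the sum of $I_j$ over the transitions observed in the first $N_0$ episodes, so that $\sum_jS_j\le\Delta^2N_0$. Fewer than $n/2$ indices have $\mathbb E_0S_j>2\Delta^2N_0/n$. Fewer than four have $\mathbb P_0(\widehat\jmath=j)>1/4$. Fix an index $j$ with neither property, and put $\iota=16\Delta^2N_0/n$. The event

$$F=\{\text{the learner stops within }N_0\text{ episodes},\ S_j\le\iota,\ \widehat\jmath\ne j\}$$

has $\mathbb P_0(F)\ge1/2$, while $\mathbb P_{j,v}(F)\le\delta$ for every $v$.

Let $\Lambda_v$ be the product of the factors $1+\zeta_{j,v}$ over these transitions, stopped just before the running sum of $I_j$ would exceed $\iota$. Then $\mathbb P_{j,v}(F)=\mathbb E_0[\Lambda_v\mathbf 1_F]$. By symmetry, $\mathbb E(1+\zeta)^{-1}=\mathbb E(1-\zeta^2)^{-1}\le1+\frac43I_j$. Optional stopping therefore gives

$$\mathbb E_0\Lambda_v=1,\quad \mathbb E_0\Lambda_v\Lambda_{v'}=1\ \ (v\ne v'),\quad\mathbb E_0\Lambda_v^2\le e^\iota,\quad\mathbb E_0\Lambda_v^{-1}\le e^{4\iota/3}.$$

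The average $\bar\Lambda$ of the $\Lambda_v$ has variance at most $e^\iota/q$. So

$$\tfrac38\le\mathbb E_0[(1-\bar\Lambda)\mathbf 1_F]\le\tfrac12\sqrt{e^\iota/q},$$

and $\log q\le\iota+\log2$.

Next, Cauchy–Schwarz gives $\frac14\le\mathbb P_0(F)^2\le\mathbb P_{j,v}(F)\,\mathbb E_0\Lambda_v^{-1}\le\delta e^{4\iota/3}$. Since $\delta\le1/8$, this implies $\log(1/\delta)\le4\iota$ and $\log2\le4\iota/3$. Thus $\log(q/\delta)\le7\iota$. ∎

### C.2 Proof of Theorem 1

**Selecting Points.** The sum of $\psi_j(x_i)^2/\lambda_j(x_i)$ over all $i,j$ is at most $2n$. So there is a set $\mathcal I$ of at least $n/2$ indices such that

$$\sum_j\frac{\psi_j(x_i)^2}{\lambda_j(x_i)}\le4\qquad\text{for all }i\in\mathcal I. \tag{C.1}$$

**The MDPs.** The states are an initial state $s_0$, a sink, and *warning states* $(j,\omega)\in\mathcal I\times\mathbb F_2^b$. Outside the sink, action $i\in\mathcal I$ has feature $(x_i,0)$, and the action *quit* has feature $e_{d+1}$. In the sink, every action has feature $e_{d+1}$.

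The feature $e_{d+1}$ gives reward $0$ and leads to the sink. Any $x\in\Phi$ gives reward $1$, and in $M_0$ it has

$$P_x(j,\omega)=2^{-b}\,\frac{1+\lambda_j(x)}{4H},$$

with the remaining mass on $s_0$. These probabilities are linear in $x$. The total mass on warning states is at most $n(3+H/n)/(4H)\le1$.

Let $\Delta=48\epsilon/H$, so that $\Delta B\le1/2$. For nonzero $v\in\mathbb F_2^b$, let $\chi_v(\omega)=(-1)^{\langle v,\omega\rangle}$. The model $M_{j,v}$ changes only the probabilities of the states $(j,\omega)$, to

$$2^{-b}\,\frac{1+\lambda_j(x)-\Delta\chi_v(\omega)\psi_j(x)}{4H}.$$

These are linear and nonnegative on $\Phi$, and their sum over $\omega$ is unchanged. So every $M_{j,v}$ is $\Phi^+$-linear.

**The Policies.** Policy $\pi_{j,v}$ quits in the states $(j,\omega)$ with $\chi_v(\omega)=1$, and plays $j$ everywhere else. If each play leads to a quitting state with probability $p$, its value is

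$$G(p)=\sum_{l=0}^{H-1}(1-p)^l .$$

In $M_{j,v}$, the policy $\pi_{j,v}$ has $p=\frac1{4H}-\frac\Delta{8H}$. By orthogonality of characters, every other policy in the class has $p=\frac1{4H}$.

On $[0,\frac1{4H}]$ we have $-G'\ge\frac34\binom H2$. So $\pi_{j,v}$ beats every other policy in the class by at least $3\Delta(H-1)/64>2\epsilon$. A PAC learner must therefore identify $j$. The same holds if it outputs a mixture, since an $\epsilon$-optimal mixture puts more than half its mass on $\pi_{j,v}$.

**The Information.** The relative perturbation is $\zeta_{j,v}=-\Delta\chi_v(\omega)\psi_j(x)/(1+\lambda_j(x))$ on the states $(j,\omega)$, and zero elsewhere. It is symmetric, bounded by $1/2$, and orthogonal across $v$. By (C.1), for every action $i$,

$$\sum_{j\in\mathcal I}I_j(s,i)=\frac{\Delta^2}{4H}\sum_{j\in\mathcal I}\frac{\psi_j(x_i)^2}{1+\lambda_j(x_i)}\le\frac{\Delta^2}H .$$

The feature $e_{d+1}$ gives no information. Lemma C.1, with $|\mathcal I|\ge n/2\ge8$ indices, proves the theorem. ∎

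**Details for Remark 4.1.** Take a barycentric spanner $z_1,\dots,z_r$ of $\{x_i:i\in\mathcal I\}$. Represent action $i$ by the coordinates of $x_i$ in this spanner, divided by $\sqrt r$. Replace *quit* by $2r^2$ equivalent actions with features $(f_0\pm f_l)/\sqrt2$, $1\le l\le r^2$, where $f_0,\dots,f_{r^2}$ are new coordinate vectors.

All features now have norm at most one, and the dimension is $d'=r^2+r+1$. The coordinates of $\mu$ are the measures $\sqrt rP_{z_l}$, a mass $\sqrt2$ at the sink, and zeros. Thus $\||\mu|(\mathcal S)\|_2^2=r^2+2\le d'$ and $\|\theta\|_2^2=r^2\le d'$, as Pedel requires.

For explorability at step $h$, avoid quitting before that step. Then, with equal probability, play a uniform spanner action or a uniform quitting action. The resulting covariance is at least $I/(4r^2)$.

### C.3 Proof of Proposition 5

There are four states: *wait* (initial), *ready*, *good* and *bad*. The features are the standard basis vectors $e_0,e_1,\dots,e_{H^2},e_{\rm g},e_{\rm b}$. All are available in *wait* and *ready*. Only $e_{\rm g}$ is available in *good*, and only $e_{\rm b}$ in *bad*. In $M_0$:

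- $e_0$ leads to *ready* with probability $1/H$, and otherwise to *wait*;
- each arm $e_j$, $j\ge1$, leads to *good* or *bad* with equal probability;
- $e_{\rm g}$ leads to *good* and $e_{\rm b}$ leads to *bad*.

The reward is $1$ for $e_{\rm g}$ and $0$ otherwise. The norm bounds hold. Playing $e_0$ before step $h$ and a uniform feature at step $h$ shows that $\lambda^\star_{\min}\ge1/d$.

Policy $\pi_j$ plays $e_0$ in *wait* and $e_j$ in *ready*. At any step it plays its arm with probability at most $1/H$. Consider the design that plays $e_0$ before step $h$, and then puts mass $1/6$ on each of $e_0,e_{\rm g},e_{\rm b}$ and $1/(2H^2)$ on each arm. It gives $\|\phi_{\pi_j,h}\|^2_{\Lambda^{-1}}\le6+2$. Hence $\sum_h\rho_h\le8H/\epsilon^2$.

In $M_j$, arm $j$ leads to *good* with probability $(1+\Delta)/2$, where $\Delta=24\epsilon/H\le1/2$. Each policy plays its arm by step $H/2$ with probability $1-(1-1/H)^{\lfloor H/2\rfloor-1}\ge1/3$. So in $M_j$ the policy $\pi_j$ leads the others by at least $\Delta H/12=2\epsilon$.

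Every episode plays at most one arm, so Lemma C.1 applies with $n=H^2$ and $q=1$. It gives a lower bound of $cH^4\log(1/\delta)/\epsilon^2$. Since $|\Pi|=H^2\le1/\delta$, the claim follows. ∎

## D Proof of Proposition 3

**Lemma D.1.** *If $n'$ members of an isolated family satisfy $\lambda_j(x_i)\le A$ for all $i,j$ among them, then $n'\le d(1+A)$.*

*Proof.* Assume $n'>d$, and apply Lemma A.1 to these points. Some $j$ has $\Gamma_{jj}\le d/n'$, so $x_j=\sum_{i\ne j}a_ix_i$ with $\|a\|^2\le d/(n'-d)$. Then

$$1=\psi_j(x_j)^2\le\sum_{i\ne j}a_i^2\lambda_j(x_i)\cdot\sum_{i\ne j}\frac{\psi_j(x_i)^2}{\lambda_j(x_i)}\le\frac{Ad}{n'-d}.\qquad∎$$

For the upper bounds, fix an isolated family of size $n$ and let $A=2+H/n$.

**(a)** Lemma D.1 gives $n\le d(3+H/n)$, so $n\le3d+\sqrt{dH}$.

**(b)** Let $f_1,\dots,f_r\ge0$ be the facet functionals, scaled to have maximum $1$ on $\Phi$. By Farkas' lemma, $\lambda_j=\alpha_0+\sum_l\alpha_lf_l$ on $\Phi$, with $0\le\alpha_l\le A$.

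Classify the points by the $r$ integers $\lceil\log_2(1+Af_l(x))\rceil$. There are at most $(2+\log_2(H+3))^r$ classes. Within a class, $f_l(x_i)\le2f_l(x_j)+1/A$, so $\lambda_j(x_i)\le2+r$. Apply Lemma D.1 to each class.

**(c), upper bounds.** For $\Phi_3$, use (a). On the circle, $\lambda_j$ has the form $\alpha+\alpha'\cos^2((\vartheta-\vartheta_0)/2)$ in the angle $\vartheta$, with $\alpha\ge0$ and $0\le\alpha'\le A$. So $\sqrt{\lambda_j}$ is $\sqrt A$-Lipschitz in $\vartheta$, and $\lambda_j\le4$ on any arc of length $A^{-1/2}$ containing $x_j$.

By Lemma D.1, each such arc holds at most $15$ points of the family. Thus $n\le15\lceil2\pi\sqrt{2+H/n}\,\rceil$, which gives $n\le CH^{1/3}$.

**(c), lower bounds.** For $k\in\{1,3\}$, choose $n$ points $y_j$ on the $k$-sphere with pairwise distances at least $cn^{-1/k}$. By volume comparison, the $l$-th nearest neighbour of each point is at distance at least $c'(l/n)^{1/k}$. Take

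$$\psi_j=1,\qquad\lambda_j(1,y)=1+\frac H{2n}\big(1-\langle y,y_j\rangle\big)=1+\frac H{4n}\|y-y_j\|^2 .$$

Then $1\le\lambda_j\le1+H/n$, and

$$\sum_{i\ne j}\frac1{\lambda_j(1,y_i)}\le\frac{Cn}H\sum_{l=1}^n\Big(\frac nl\Big)^{2/k}\le\begin{cases}C'n^3/H,&k=1,\\ C'n^2/H,&k=3.\end{cases}$$

This is less than $1$ for $n\le cH^{1/3}$ and $n\le cH^{1/2}$, respectively.

**(d)** Let $n=\lfloor\sqrt H/2\rfloor$. By the Gilbert–Varshamov bound, if $d\ge C\log H$ there are $n$ binary words $w^j$ of length $\lfloor d/2\rfloor$ with pairwise relative distance at least $1/4$. Index coordinates by pairs (position, bit), and let $x_j$ be uniform on the pairs $(l,w^j_l)$.

Take $\psi_j=1$, and let $\lambda_j(x)$ be $1$ plus $H/n$ times the mass of $x$ outside the support of $x_j$. Then $\lambda_j(x_i)>H/(4n)$ for $i\ne j$, so $\sum_{i\ne j}1/\lambda_j(x_i)<4n^2/H\le1$.

In (c) and (d) we have $\psi_j=1$ and $\min_\Phi\lambda_j=1$, so $B=1/2$. ∎
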